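# LogShare: Tail-optimal scheduling for preemptive processing networks with heavy-tailed job sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal asymptotic response time tail, including its constant, in preemptive processing networks with Poisson arrivals and heavy-tailed jobs. The model allows any finite set of service configurations, and a job may be a directed acyclic graph of tasks with dependent sizes. It covers heterogeneous servers, multiserver and parallelizable jobs, switches, multiclass queueing networks, and fork-join systems. The optimal tail is that of a job's *spare makespan*: its minimum completion time on the capacity left after the mean traffic has been served. This holds at every load below capacity, provided the spare makespan is regularly varying with index greater than one and the number of stages per job has a sufficiently high moment. The optimum is attained by LogShare, which serves jobs at rates that grow logarithmically in their attained service. When the tasks of each job run one after another, LogShare needs no knowledge of sizes, arrival rates, or distributions. For single-task jobs with known sizes and loads, we also find the optimal tail when jobs are dispatched irrevocably on arrival.

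## 1. Introduction

Latency targets concern the slowest jobs in a system, and the sizes of computing jobs are often heavy-tailed. This leads to a basic question. If $T$ is a job's response time, how small can a scheduler make $\mathbb P[T>t]$ for large $t$?

For one server with load $\rho$ and regularly varying job size $S$, the answer is $\mathbb P[S>(1-\rho)t]$. Processor Sharing and SRPT attain this tail (Zwart and Boxma 2000, Nuyens et al. 2008), and its constant cannot be improved (Wierman and Zwart 2012, Yu and Scully 2024).

For $n$ identical servers, the answer was found recently by Li, Harchol-Balter, and Scheller-Wolf. Their SPLIT policy attains $\mathbb P[S>t]$ when $\rho<\frac{n-1}{n}$ (Li et al. 2026a). Their DynaSPLIT policy attains $\mathbb P[S>n(1-\rho)t]$ at higher loads (Li et al. 2026b). Both policies use job sizes, and DynaSPLIT also uses the exact load. For unknown sizes, Li et al. (2026a) come arbitrarily close to the optimum under an approximation.

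Most systems are more complicated than a pool of identical servers. Jobs occupy several resources at once, run on only some machines, visit a sequence of stations, or fork into parallel tasks. We know of no result that identifies the optimal tail constant in these models.

This paper solves them together. Let $M$ be the minimum time needed to complete a job while the network also serves the mean arriving work at every instant. We call $M$ the job's *spare makespan*. Under two tail assumptions, stated in Section 2, we prove that the optimal response time tail is $\mathbb P[M>t]$, and we give a policy, LogShare, that attains it. Table 1 summarizes the results.

**Table 1.** Optimal tails under assumptions (A1) and (A2). Here $\delta_i$ is the largest rate that can be spared for one task of type $i$, and task $j$ has size $S_j$ and type $i(j)$.

| System | Optimal tail | Attained by | Information used |
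|---|---|---|---|
| M/G/$n$, lower load | $\mathbb P[S>t]$ | SPLIT | sizes |
| M/G/$n$, high load | $\mathbb P[S>n(1-\rho)t]$ | DynaSPLIT | sizes, load |
| Any network, tasks in sequence | $\mathbb P[\sum_j S_j/\delta_{i(j)}>t]$ | LogShare [**this paper**] | neither |
| Any network, task graphs | $\mathbb P[M>t]$ | LogShare [**this paper**] | sizes, loads |
| Dispatched single-task jobs | $\mathbb P[S>t\max_i\delta_i]$, over permitted $i$ | LogShare with steering [**this paper**] | sizes, loads |

Section 1.1 explains why a new benchmark is needed, Section 1.2 describes the obstacles to attaining it, and Section 1.3 outlines the solution.

### 1.1 Background: identical servers versus networks

Two lower bounds suffice for the M/G/$n$. A job cannot run faster than one server, and the system cannot beat a pooled server of speed $n$.

In a network, both bounds can be loose. Suppose narrow jobs need one of $n$ servers and wide jobs need all of them. If wide jobs run a third of the time, a huge narrow job can run only two thirds of the time, however many servers are otherwise idle. The right benchmark depends on how jobs pack together.

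### 1.2 The challenge of attaining optimality in a network

Li et al. (2026b) identified the central tension. A huge job must receive asymptotically all the spare capacity, yet the other jobs need a positive margin. DynaSPLIT prescribes a margin that vanishes as the huge job grows.

This prescription does not carry over directly. In a network, spare capacity is a polytope. To free the part that a huge job needs, the other traffic must be packed in a particular way, which depends on the loads and changes as the job moves between tasks. The work conservation behind the analysis of SRPT is also lost, since a network can hold many jobs and still waste capacity.

### 1.3 Results and key ideas

Theorem 1 is the lower bound, which holds even for policies that see the future. Theorem 2, the main result, shows that LogShare attains it. Theorem 3 is a nonasymptotic bound for each individual job. Theorem 4 treats dispatching.

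**Key idea: let the margin set itself.** LogShare gives a job with attained service $a$ the weight $\log(e+a)$. It serves all jobs at rates proportional to their weights, scaled up as far as the network permits.

**Why it works.** A huge job has a large weight and slows the other jobs. They accumulate until their total service rate matches their arrival rate. At that point they are numerous enough to be packed like a fluid, so maximizing the common scale gives the huge job everything that can be spared. Because the weight grows slowly, the harm to the other jobs is negligible.

**Analysis.** We change the clock so that each job evolves deterministically. All interaction then passes through one scalar process, which satisfies a nonlinear renewal inequality. We bound its solution by a linear convolution. This gives stability and all the moment bounds we need.

## 2. Problem Setting and Notation

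Section 2.1 gives the model, Section 2.2 gives examples, and Section 2.3 proves the lower bound.

We write $|\cdot|$ for the $\ell_1$ norm and $\|X\|_b=(\mathbb E|X|^b)^{1/b}$. Positive constants $c,C$ may change from line to line. They may depend on the network, the traffic distribution, and fixed parameters such as $b$ and $\varepsilon$. They never depend on time or on an individual job.

### 2.1 Model and objective

**Network.** There is a finite set $I$ of task *types* and a finite set of *configurations*. A configuration is a finite list of *slots*, each with a type and a positive speed. Every type occurs in some slot.

Let $A$ be a finite set of typed tasks. A *placement* chooses a configuration and assigns some tasks to slots of their own type, using each task and each slot at most once. It produces a pair $(v,y)$. The vector $v\in\mathbb R_+^A$ lists the speeds the tasks receive, and $y\in\mathbb R_+^I$ lists, by type, the total speed of the empty slots.

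Let $\mathcal P(A)$ be the set of nonnegative pairs dominated by a convex combination of such pairs. Preemption and time sharing are free, so $A$ can be served at rates $v$ exactly when $(v,0)\in\mathcal P(A)$. Define
$$\Phi(x,y):=\min\{L\ge0:(x,y)\in L\,\mathcal P(A)\}.$$
This is the time needed to do work $x$ while leaving capacity $y$ for others. It does not change if tasks with no work are added to $A$. It is nondecreasing, positively homogeneous, and subadditive. With constants independent of $A$,
$$c(|x|+|y|)\le\Phi(x,y)\le C(|x|+|y|).\tag{1}$$
Since $\mathcal P(\emptyset)$ is a down-closed polytope, there are finitely many $\nu_\ell\in\mathbb R_+^I$ such that
$$\Phi_0(y):=\Phi(0,y)=\max_\ell\langle\nu_\ell,y\rangle.\tag{2}$$

**Jobs.** A job $J$ is a finite directed acyclic graph of typed tasks with positive sizes. A task is *ready*, and may be served, once its predecessors are complete. The job departs when all its tasks are complete. Jobs are i.i.d. and arrive as a Poisson process of rate $\lambda$. Within a job, the graph, types, and sizes may be arbitrarily dependent.

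Let $S$ be the job's total size. A *stage* is a maximal set of tasks with the same predecessors, and $N$ is the number of stages. For example, a map-reduce job with one barrier has $N=2$, whatever its number of tasks.

**Load.** Let $r\in\mathbb R_+^I$ be the mean work of each type arriving per unit time. The load is $\rho:=\Phi_0(r)$. We assume $\rho<1$.

**Spare makespan.** The time needed to do work $x$ while also serving the mean traffic is
$$\psi(x):=\min\{L\ge0:\Phi(x,Lr)\le L\}.$$
The function $\psi$ inherits monotonicity, homogeneity, and subadditivity from $\Phi$. Moreover,
$$\Phi(x,0)\le\psi(x)\le\Phi(x,0)/(1-\rho).\tag{3}$$

**Definition 1 (Plan and spare makespan).** A *plan* for a job is a finite sequence of nonzero work vectors $x_1,\dots,x_K$, called *steps*, that sum to its vector of task sizes. Step $k$ may serve a task only if the earlier steps complete all its predecessors. The *cost* of the plan is $\sum_k\psi(x_k)$. The *spare makespan* $M$ is the minimum cost of a plan.

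Some optimal plan has at most $N$ steps. Indeed, at most $N$ steps begin with a newly ready stage. Any other step can be merged into the preceding one, and by subadditivity this does not raise the cost. Once the step at which each stage may start is fixed, the minimization is a linear program on a compact set. So the minimum is attained, and a lexicographic rule selects a minimizer measurably.

From now on, an *optimal plan* is one selected in this way, with $K\le N$. By (1) and (3), $cS\le M\le CS$.

**Heavy tails.** Write $\overline F(t):=\mathbb P[M>t]$. Our assumptions are:

- **(A1)** For some $\alpha>1$ and every $k>0$, $\overline F(kt)/\overline F(t)\to k^{-\alpha}$.
- **(A2)** $\mathbb E[N^p]<\infty$ for some $p>\alpha^2$.

For single-task jobs, (A1) holds if the size distribution of each type is regularly varying with index above one. Assumption (A2) holds if $N$ is bounded or has a geometric tail, as under Markovian routing.

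**Objective.** A *policy* $\pi$ is any rule whose schedule is jointly stationary with the arrivals and completes every job. It may randomize and may use future arrivals. Let $T^\pi$ be the response time of a typical arrival. The *tail constant* of $\pi$ is
$$\Theta_\pi:=\limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\overline F(t)}.$$
We call $\pi$ *strongly tail optimal* if it minimizes $\Theta_\pi$ over all policies.

Boxma and Zwart (2007) and Li et al. (2026a,b) instead require $\limsup_t\mathbb P[T^\pi>t]/\mathbb P[T^{\pi'}>t]\le1$ for every $\pi'$. Our theorems give this inequality against every $\pi'$ with $\Theta_{\pi'}<\infty$. Appendix A shows that, for our class of policies, this restriction is needed even in the M/G/1.

### 2.2 Examples

Let $\delta_i:=1/\psi(x)$, where $x$ is one unit of work on one task of type $i$. This is the value of a linear program. If a job's tasks form a chain, then
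$$M=\sum_jS_j/\delta_{i(j)}.\tag{4}$$

- **Identical servers.** With $n$ unit-speed servers, $\psi(x)=\max\{\max_jx_j,\ |x|/(n-r)\}$. Thus $\delta=\min\{1,n-r\}$, which covers both regimes of Li et al. (2026a,b).
- **Heterogeneous servers.** With speeds $v_1\ge\dots\ge v_n$, we get $\delta=\min\{v_1,\sum_kv_k-r\}$.
- **Multiserver jobs.** For the narrow (type 1) and wide (type 2) jobs of Section 1.1, $\rho=r_1/n+r_2$. Then $\delta_1=\min\{1-r_2,\ n(1-\rho)\}$ and $\delta_2=1-\rho$.
- **Multiclass queueing networks.** Suppose station $k$ is a unit-speed server with load $\rho_k$. A job that needs total work $S^{(k)}$ there has $M=\sum_kS^{(k)}/(1-\rho_k)$, for any route.
- **Bandwidth sharing.** For a route $i$, $\delta_i$ is the minimum over its links of capacity minus offered traffic.

Compatibility constraints, multi-resource packing, and switches fit the model by listing their feasible configurations. A speedup function $s(\cdot)$ is represented by slots of speed $s(k)$ that occupy $k$ cores.

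### 2.3 The spare-capacity lower bound

A job that beats its spare makespan must deprive other jobs of service for a long time. The following proposition quantifies this. It extends the single-server reasoning of Wierman and Zwart (2012).

**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and let $\gamma:=\varepsilon(1-\rho)/8$. For every policy, all sufficiently large $t$, and all $L>0$,*
$$\mathbb P\big[T\le t,\ M>(1+\varepsilon)t,\ N\le\gamma t/L\big]\le\frac Ct\Big(\mathbb P[T>\gamma L]+e^{-cL}\Big).$$

*Proof.* Call a job *fast* if it satisfies the event on the left. Choose $B$ so that jobs with $S\le B$, called *small*, bring type-$i$ work at rate at least $(1-\gamma)r_i$ for every $i$. A fast job has $S\ge ct$, so it is not small when $t$ is large.

Divide time into windows of length $L$. A window is *good* if, for every $i$, small jobs receive at least $(1-4\gamma)r_iL$ of type-$i$ service in it. Otherwise it is *bad*.

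*Bad windows are rare.* Consider the small jobs that arrive in the first $(1-\gamma)L$ time units of a window. Their mean type-$i$ work is at least $(1-2\gamma)r_iL$. By a Chernoff bound, their actual work is at least $(1-3\gamma)r_iL$ for all $i$, except with probability $Ce^{-cL}$.

If they bring this much work and the window is still bad, then at least $cL$ of them have response time above $\gamma L$. The expected number of such jobs is at most $\lambda L\,\mathbb P[T>\gamma L]$. Markov's inequality gives
$$\mathbb P[\text{bad}]\le C\big(\mathbb P[T>\gamma L]+e^{-cL}\big).\tag{5}$$

*A fast job sees many bad windows.* Cut its sojourn at window boundaries and whenever one of its stages becomes ready. The nonzero work vectors it receives in these pieces form a plan. By (3), a piece of length $s$ costs at most $s/(1-\rho)$.

A piece $x$ that fills a good window satisfies $\Phi(x,(1-4\gamma)Lr)\le L$. Put $L':=(1+\varepsilon/2)L=L+4\gamma L/(1-\rho)$. By subadditivity,
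$$\Phi(x,L'r)\le L+\rho\,\big(L'-(1-4\gamma)L\big)\le L'.\tag{6}$$
So this piece costs at most $L'$.

Let $D$ be the number of bad windows contained in the sojourn. At most $N+1$ windows contain pieces shorter than $L$. Therefore
$$(1+\varepsilon)t<M\le(1+\varepsilon/2)t+\frac{(N+1+D)L}{1-\rho}.$$
Since $1\le N\le\gamma t/L$, this forces $D\ge2\gamma t/L$.

*Counting.* All fast jobs whose sojourns contain a given window are served entirely within one interval of length $2t$. Each has size at least $ct$, so there are at most $C$ of them. Now count pairs consisting of a fast job arriving in $[0,h]$ and a bad window in its sojourn. Taking expectations,
$$\lambda h\,\mathbb P[\text{fast}]\,\frac{2\gamma t}{L}\le C\,\frac{h+t}{L}\,\mathbb P[\text{bad}].$$
Let $h\to\infty$ and apply (5). ∎

**Theorem 1 (Lower bound).** *Assume $\rho<1$, (A1), and (A2). Every policy with $\Theta_\pi<\infty$ satisfies*
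$$\liminf_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\mathbb P[M>t]}\ge1.$$
*In particular, $\Theta_\pi\ge1$ for every policy.*

*Proof.* Choose $\sigma\in(\alpha/p,1/\alpha)$ and set $L=t^{1-\sigma}$. Recall that $\overline F(t)=t^{-\alpha+o(1)}$. By (A2),
$$\mathbb P[N>\gamma t^\sigma]=O(t^{-p\sigma})=o(\overline F(t)).$$
Since $\Theta_\pi<\infty$, the bound in Proposition 1 is at most $t^{-1-\alpha(1-\sigma)+o(1)}$. This is also $o(\overline F(t))$, because $\alpha\sigma<1$. Hence
$$\mathbb P[T^\pi\le t,\ M>(1+\varepsilon)t]=o(\overline F(t)).\tag{7}$$
So $\mathbb P[T^\pi>t]\ge\overline F((1+\varepsilon)t)-o(\overline F(t))$. Divide by $\overline F(t)$, let $t\to\infty$, and then let $\varepsilon\downarrow0$. ∎

## 3. LogShare: Policy Design and Proof Roadmap

### 3.1 The LogShare policy

Let $w(a):=\log(e+a)$. Each job follows a plan, chosen by a fixed measurable rule.

**Definition 2 (LogShare).** A job with total attained service $a$ has *weight* $w(a)$. If it is in step $x_k$ of its plan, its *demand* is the vector $w(a)\,x_k/|x_k|$. Let $\mathbf d$ list the demands of all jobs present, and let
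$$\Lambda:=\Phi(\mathbf d,0).$$
LogShare serves the tasks at rates $\mathbf d/\Lambda$. When the system is empty, we set $\Lambda:=1$.

In the M/G/$n$, for example, job $j$ is served at rate $w_j/\max\{\max_kw_k,\ \frac1n\sum_kw_k\}$, where the $w_k$ are the weights of the jobs present.

**Theorem 2 (Strong tail optimality of LogShare).** *Assume $\rho<1$, (A1), and (A2). LogShare with optimal plans has a steady state, in which*
$$\lim_{t\to\infty}\frac{\mathbb P[T^{\mathrm{LogShare}}>t]}{\mathbb P[M>t]}=1.$$
*It therefore has the smallest tail constant of any policy.*

An optimal plan can depend on the task sizes and on $r$. Often much less is needed. Call a policy *blind* if it does not see the future and learns sizes only through task completions.

**Corollary 1 (Information needed).** *Assume $\rho<1$. In each case below, LogShare attains the optimal tail without knowing the arrival rate or any distribution.*

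1. *Every job is a chain, and (A1) and (A2) hold. The policy is then blind, and $M$ is given by (4).*
2. *Every job is a sequence of stages separated by barriers, and (A1) and (A2) hold. The policy needs only the relative task sizes within each stage.*
3. *There are finitely many possible typed graphs. Given the graph, the task sizes are independent, and $\mathbb P[S_j>t]/G(t)\to c_j\in[0,\infty)$. Here $G$ is a common regularly varying tail of index $\alpha>1$, and some $c_j$ is positive. The blind policy that splits each job's weight equally among its ready tasks is then optimal.*

For parallel tasks with dependent sizes, size information can be indispensable. Appendix B gives an example.

### 3.2 Proof roadmap

We prove that each large job with few steps finishes in little more than the cost of its plan. This statement does not require regular variation.

**Theorem 3 (Per-job bound).** *Assume $\rho<1$ and $\mathbb E[S^{1+2\beta}]<\infty$ for some $\beta\in(0,\frac12]$. Run LogShare with any measurable plan rule. For a job whose plan has $K$ steps and cost $\widetilde M$, let*
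$$Y:=S\left(w(S)^{-1/2}+\min\{1,\ Kw(S)/S\}^{\beta}\right).$$
*The system has a steady state. For every $b\ge2$ there is a constant $C$ such that, almost surely,*
$$\mathbb E\big[((T-\widetilde M)^+)^b\,\big|\,J\big]\le C\,Y^b.$$

The proof has five steps. Step 1 introduces a clock that runs at rate $1/\Lambda$. Step 2 replaces the jobs other than a tagged job by a fluid, with an error of order $\sqrt{w(S)}$. Step 3 shows that the feedback through $\Lambda$ amplifies errors by only a constant factor. Step 4 concludes that $\Lambda$ barely exceeds $\psi$ of the tagged job's demand. Step 5 transfers this bound to the steady state.

## 4. Proof of Strong Tail Optimality

Sections 4.1–4.5 prove Theorem 3, and Section 4.6 deduces Theorem 2. The system starts empty. Functions of time vanish on the negative half-line, and $*$ denotes convolution.

### 4.1 Step 1: Change the clock

Let *virtual time* $u$ advance at rate $1/\Lambda$, so that real time is $\int_0^u\Lambda$. In virtual time, each task is served at exactly its demand.

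A job's attained service at virtual age $s$ therefore solves $a'=w(a)$ with $a(0)=0$. Its weight is the deterministic increasing function $q(s):=w(a(s))$, and its virtual lifetime is $R:=\int_0^Sda/w(a)$. We have
$$1\le q(s)\le C\log(e+s),\qquad R\le S,\qquad R\le CS/w(S).\tag{8}$$
The first bound follows from $a(s)\le C(1+s)^2$. The last follows, for large $S$, by splitting the integral at $\sqrt S$.

Let $y_J(s)\in\mathbb R_+^I$ be the demand of job $J$ at age $s$, summed by type. It vanishes outside $(0,R]$. Define
$$m(s):=\lambda\,\mathbb E[y_J(s)],\qquad\mu_b(s):=\lambda\,q(s)^b\,\mathbb P[R\ge s].$$
By (8) and the moment assumption,
$$\int_0^\infty m=r,\qquad|m(s)|=\mu_1(s)\le C(1+s)^{-1-\beta},\qquad\int_0^\infty\mu_b<\infty\ \text{ for all }b\ge1.\tag{9}$$

In virtual time, jobs arrive with intensity $\lambda\Lambda(u)$. We construct this process by Poisson embedding (Brémaud and Massoulié 1996). Let $\Pi$ be a Poisson process of points $(u,z,J)$, with $u,z\ge0$ and intensity measure $\overline\Pi=\lambda\,du\,dz\,\mathbb P(dJ)$. A point is an arrival if $z\le\Lambda(u)$, where $\Lambda(u)$ is computed from the arrivals strictly before $u$.

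By (1), $\Lambda(u)$ is at most $1$ plus $Cq(u)$ times the number of earlier arrivals. On bounded intervals, the arrivals are thus dominated by a linear birth process with immigration. So there is no explosion, and all moments of $\Lambda$ are locally bounded. Also $\Lambda\ge c$. Changing back to real time gives Poisson arrivals of rate $\lambda$ with i.i.d. jobs.

Now insert a fixed *tagged job* at a fixed virtual time $u_0$. Until Section 4.5, the symbols $S,R,K,\widetilde M,Y$ refer to this job. The other jobs form the *background*. Let

- $d(u)$ be the tagged job's demand, which is zero outside $(u_0,u_0+R]$;
- $y(u)$ be the background demand, summed by type;
- $W(u)$ be the largest background weight, or $0$ if there is none.

### 4.2 Step 2: Replace the background by a fluid

The first lemma is a list-scheduling argument in the style of Graham (1969).

**Lemma 1 (Packing).** *For all $u$, $\ \Lambda(u)\le\Phi(d(u),y(u))+CW(u)+1$.*

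*Proof.* The term $1$ covers the empty system. Otherwise, take a sequence of placements of the tagged tasks, of total duration $\Phi(d,y)$, that does work at least $d$ and leaves capacity at least $y$.

Fill the empty slots greedily with background tasks, serving each task until it has received its demand. Never leave a slot empty while an unfinished background task of its type is unplaced.

If no slot of type $i$ is ever left empty, all background demand of type $i$ is met. Otherwise, at some moment all unfinished background tasks of type $i$ fit into one configuration. In both cases at most $C$ tasks are unfinished at the end. Each needs at most $W$ more work, so serving them one at a time takes at most $CW$. ∎

The second lemma bounds the noise $\eta(u):=y(u)-(\Lambda*m)(u)$.

**Lemma 2 (Noise).** *Fix $b\ge2$ and $U<\infty$, and let $H:=1+\sup_{u\le U}\|\Lambda(u)\|_b$. For all $u\le U$,*
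$$\|\eta(u)\|_b+\|W(u)\|_b\le C\sqrt H.$$

*Proof.* Fix $u$. Then $\eta(u)=\int G\,d(\Pi-\overline\Pi)$, with the predictable integrand
$$G(v,z,J')=\mathbf 1\{z\le\Lambda(v)\}\,y_{J'}(u-v).$$
Kunita's inequality (Applebaum 2009, Theorem 4.4.23) states that, for $b\ge2$,
$$\mathbb E\Big|\int G\,d(\Pi-\overline\Pi)\Big|^b\le C\,\mathbb E\Big(\int|G|^2d\overline\Pi\Big)^{b/2}+C\,\mathbb E\int|G|^bd\overline\Pi.$$
The two inner integrals on the right equal $(\Lambda*\mu_2)(u)$ and $(\Lambda*\mu_b)(u)$. By (9) and Minkowski's inequality, the right side is at most $C(H^{b/2}+H)$.

Finally, $W(u)^b$ is at most the sum of the $b$th powers of the background weights. That sum has mean $\mathbb E(\Lambda*\mu_b)(u)\le CH$. ∎

### 4.3 Step 3: Linearize the feedback

The fluid demand $\Lambda*m$ feeds back into $\Lambda$ through $\Phi_0$. The direct bound $\Phi_0(\Lambda*m)\le\Lambda*\Phi_0(m)$ is too weak. When jobs use different resources at different ages, $\int\Phi_0(m(s))\,ds$ can exceed one although $\rho<1$. The next lemma needs only $\rho<1$.

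**Lemma 3 (Linear majorant).** *There is an integrable function $g\ge0$ with the following property. If $Z,\xi\ge0$ are bounded measurable functions on $[0,U]$ and*
$$Z\le\Phi_0(Z*m)+\xi\quad\text{on }[0,U],$$
*then $Z\le\xi+g*\xi$ on $[0,U]$.*

*Proof.* Let $m_\ell:=\langle\nu_\ell,m\rangle$. By (2) and (9), $\int m_\ell\le\rho$ and $m_\ell(s)\le C(1+s)^{-1-\beta}$. For $s_0\ge1$, let $g_0(s):=(s_0+s)^{-1-\beta}$. Then
$$\frac{(g_0*m_\ell)(s)}{g_0(s)}=\int_0^sm_\ell(v)\Big(\frac{s_0+s}{s_0+s-v}\Big)^{1+\beta}dv.$$

Where $v\le(s_0+s)/2$, the fraction in the integrand is at most $\min\{2,1+v/s_0\}$. By dominated convergence, this part of the integral is at most $\rho+o(1)$ as $s_0\to\infty$, uniformly in $s$.

Where $v>(s_0+s)/2$, we have $m_\ell(v)\le C(s_0+s)^{-1-\beta}$. This part is at most $C\int_0^s(s_0+s-v)^{-1-\beta}dv\le Cs_0^{-\beta}$.

We can therefore fix $s_0$ and $\theta<1$ with $g_0*m_\ell\le\theta g_0$ for all $\ell$. Let $g$ be a multiple of $g_0$ large enough that $(1-\theta)g\ge m_\ell$ for all $\ell$. Then
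$$m_\ell+g*m_\ell\le g.$$

Put $V:=\xi+g*\xi$. The last display gives $V*m_\ell+\xi\le V$ for all $\ell$. Hence $\Delta:=(Z-V)^+$ satisfies
$$\Delta(u)\le\max_\ell(\Delta*m_\ell)(u)\le C\int_0^u\Delta.$$
Gronwall's inequality gives $\Delta=0$. ∎

### 4.4 Step 4: The tagged job receives the spare capacity

**Proposition 2.** *For every $b\ge2$, the tagged job's response time satisfies $\|(T-\widetilde M)^+\|_b\le CY$, uniformly in $u_0$ and in the job. Without a tagged job, $\sup_u\|\Lambda(u)\|_b\le C$.*

*Proof.* Define
$$f(u):=\psi(d(u)),\qquad Z:=(\Lambda-f)^+.$$
By homogeneity, $f$ integrates to $\psi(x_k)$ over step $k$. Therefore
$$T=\int_{u_0}^{u_0+R}\Lambda\le\widetilde M+\int_{u_0}^{u_0+R}Z.\tag{10}$$

*A pathwise bound.* Define the deterministic vector
$$\zeta(u):=\int_0^u\big(f(u-s)-f(u)\big)^+\,m(s)\,ds.$$
Then $f*m\le fr+\zeta$ componentwise. Since $\Lambda\le f+Z$,
$$y=\Lambda*m+\eta\le fr+Z*m+\zeta+\eta^+.$$
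The definition of $\psi$ gives $\Phi(d,fr)\le f$. Combining this with Lemma 1, subadditivity, and (1),
$$Z\le\Phi_0(Z*m)+\xi,\qquad\text{where }\ \xi:=C(1+W+|\eta|+|\zeta|).\tag{11}$$
By Lemma 3,
$$Z\le\xi+g*\xi.\tag{12}$$

*Moments of $\Lambda$.* Take $U=u_0+R$ in Lemma 2. Both $f$ and $|\zeta|$ are at most $Cw(S)$. So (12) and Minkowski's inequality give $H\le Cw(S)+C\sqrt H$. Because $H$ is finite, $H\le Cw(S)$. Lemma 2 then yields
$$\big\|1+W(u)+|\eta(u)|\big\|_b\le C\sqrt{w(S)}\qquad\text{for }u\le u_0+R.\tag{13}$$
Without a tagged job, $f$ and $\zeta$ vanish. The same argument then gives $H\le C$ for every $U$, which is the second claim.

*The cost of changing steps.* Within a step, $f$ is nondecreasing. If $u$ lies $s$ units after the start of its step, then by (9),
$$|\zeta(u)|\le Cw(S)\int_s^\infty|m|\le Cw(S)(1+s)^{-\beta}.$$
Let $R_1,\dots,R_K$ be the virtual durations of the steps. By concavity and (8),
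$$\int_{u_0}^{u_0+R}|\zeta|\le Cw(S)\sum_k\min\{R_k,R_k^{1-\beta}\}\le Cw(S)\min\{R,\ K^\beta R^{1-\beta}\}\le CY.\tag{14}$$

Finally, integrate (12) over the tagged job's lifetime. Since $\zeta$ vanishes before $u_0$, the bounds (13) and (14) give
$$\Big\|\int_{u_0}^{u_0+R}Z\Big\|_b\le CR\sqrt{w(S)}+C\int_{u_0}^{u_0+R}|\zeta|\le CY.$$
The first claim now follows from (10). ∎

### 4.5 Step 5: Pass to the steady state

*Proof of Theorem 3.* Consider the system without a tagged job. A *cycle* is an idle period together with the following busy period. Cycles are i.i.d. We first show that the real length $X$ of a cycle has finite mean.

By Proposition 2, $\mathbb E\Lambda(u)\le C$. So the expected number of jobs present at $u$ with $R>B$ is at most $C\,\mathbb E[R\,\mathbf 1\{R>B\}]$. For a large fixed $B$, the following therefore holds with probability at least $1/2$, for every $u$: all jobs present have $R\le B$, and $\Lambda(u)\le B$.

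On this event at most $CB$ jobs are present, and $\Lambda$ stays below a constant $B'$ until the next arrival. With probability $e^{-\lambda B'(B+1)}$, independently of the past, $\Pi$ has no point with time in $[u,u+B+1]$ and $z\le B'$. Hence the system is empty at $u+B+1$ with probability at least $c$.

Let $n_U$ be the number of cycles begun by virtual time $U$. Idle periods have mean $1/\lambda$ on both clocks, so Wald's identity gives $\mathbb E[n_U]\ge c(U-B-1)$. For any $h>0$, Wald's identity also gives
$$\mathbb E[n_U]\,\mathbb E[\min\{X,h\}]\le\mathbb E\int_0^U\Lambda+h\le CU+h.$$
Letting $U\to\infty$ and then $h\to\infty$ shows that $\mathbb E[X]<\infty$. The system is thus a positive recurrent regenerative process and has a stationary version.

Let $\chi(J,T)\ge0$ be measurable. Since $\Lambda\ge c$, the long-run arrival rate in virtual time is at least $\lambda c$. The renewal-reward theorem and Fatou's lemma show that, in steady state,
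$$\lambda c\,\mathbb E[\chi(J,T)]\le\liminf_{U\to\infty}\frac1U\,\mathbb E\sum_{\text{arrivals in }[0,U]}\chi.$$
By the Mecke formula (Last and Penrose 2017, Theorem 4.1), the expected sum equals
$$\lambda\int_0^U\!\!\int\mathbb E\big[\Lambda(u_0)\,\chi(J,T_{J,u_0})\big]\,\mathbb P(dJ)\,du_0,$$
where $T_{J,u_0}$ is the response time of $J$ when it is inserted at $u_0$.

Take $\chi=\mathbf 1\{J\in E\}\,((T-\widetilde M)^+/Y)^b$ for a measurable set $E$ of jobs. Cauchy–Schwarz and Proposition 2, with exponents $2$ and $2b$, give $\mathbb E[\chi]\le C\,\mathbb P[J\in E]$. Since $E$ is arbitrary, the conditional bound follows. ∎

### 4.6 Completing the proof

*Proof of Theorem 2.* By (A1) and $S\le CM$, Theorem 3 applies for a small $\beta>0$. For optimal plans, $\widetilde M=M$ and $K\le N$.

We first show that $\mathbb P[Y>t]=o(\overline F(t))$. If $Y>t$, then $S>t/2$. If in addition $N\le t/(\log t)^2$, then $Y/S$ is bounded by a quantity that tends to zero as $t\to\infty$. So for each fixed $k$ and all large $t$,
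$$\mathbb P[Y>t]\le\overline F(kt)+\mathbb P[N>t/(\log t)^2].$$
The last term is $o(\overline F(t))$ because $p>\alpha$. Letting $k\to\infty$ proves the claim.

Now fix $\varepsilon\in(0,1)$ and $b>\max\{2,\alpha\}$. By Theorem 3 and the conditional Markov inequality,
$$\mathbb P[T-M>\varepsilon t]\le C\,\mathbb E\big[\min\{1,(Y/t)^b\}\big]=\frac{Cb}{t^b}\int_0^ts^{b-1}\,\mathbb P[Y>s]\,ds.$$
Karamata's theorem (Bingham et al. 1987) gives $\int_0^ts^{b-1}\overline F(s)\,ds\sim t^b\overline F(t)/(b-\alpha)\to\infty$. The right side above is therefore $o(\overline F(t))$, and
$$\mathbb P[T>t]\le\overline F((1-\varepsilon)t)+o(\overline F(t)).$$
Letting $\varepsilon\downarrow0$ gives $\Theta_{\mathrm{LogShare}}\le1$. Theorem 1 supplies the matching lower limit. ∎

*Proof of Corollary 1.* In cases 1 and 2, no step can serve two stages. By subadditivity, the plan with one step per stage is optimal. Following it requires only the direction of the current step. For a chain, that direction is the single ready task.

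In case 3, equal splitting defines a plan with at most as many steps as tasks. Monotonicity and subadditivity of $\psi$ give
$$\max_jS_j/\delta_{i(j)}\le M\le\widetilde M\le\sum_jS_j/\delta_{i(j)}.$$
Given the graph, the two outer quantities both have tail $(\sum_jc_j\delta_{i(j)}^{-\alpha}+o(1))\,G(t)$, by the standard asymptotics for sums of independent regularly varying variables. So (A1) holds and $\mathbb P[\widetilde M>t]\sim\overline F(t)$. Since $N$ and $K$ are bounded, the proof of Theorem 2 applies with $\widetilde M$ in place of $M$. ∎

## 5. Dispatching Without Migration

So far, a task may move freely among slots of its type. We now add an irrevocable decision on arrival, such as the choice of a server, a path, or a degree of parallelism.

**Model.** Each job is a single task with size $S$ and a class $k$ from a finite set. On arrival it must be given a type from a nonempty permitted set $I_k\subseteq I$. Let $r^{(k)}$ be the arrival rate of class-$k$ work.

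A *mix* $\varphi$ specifies a probability vector $\varphi_k$ on each $I_k$. It produces the traffic $r(\varphi):=\sum_kr^{(k)}\varphi_k$. We assume that $\rho_0:=\Phi_0(r(\varphi^0))<1$ for some mix $\varphi^0$.

Let $\mathbf e_i$ denote one unit of work on one task of type $i$. Redefine
$$\delta_i:=\max\{v:\ \Phi(v\mathbf e_i,r(\varphi))\le1\text{ for some mix }\varphi\},\qquad M:=\frac{S}{\max_{i\in I_k}\delta_i}.$$
Let $\varphi^i$ be a mix that attains $\delta_i$. For each class, fix a *best type* that maximizes $\delta_i$ over $I_k$.

**Policy.** The *default rule* gives a job its best type if $S>B$, and otherwise draws its type from $\varphi^0$. Fix $B$ so large that this rule produces a load below one. Borrowing a term from Li et al. (2026b), call the job of largest weight the *anchor*. It is the oldest job present.

**Definition 3 (LogShare with steering).** Serve jobs by LogShare. If the anchor has weight $W^*$ and type $i$, *steer* an arriving job with probability $\min\{1,\ W^*/(\delta_i\Lambda)\}$. A steered job gets its best type if $S>W^*$, and otherwise draws its type from $\varphi^i$. All other arrivals follow the default rule.

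**Theorem 4 (Optimal dispatching).** *In this model, assume $\rho_0<1$ and (A1). The conclusion of Theorem 1 holds for all dispatching and scheduling policies. LogShare with steering has a steady state with $\mathbb P[T>t]\sim\mathbb P[M>t]$.*

For servers of speeds $v_1\ge\dots\ge v_n$ and total work rate $r$, this gives $M=S/\min\{v_1,\sum_kv_k-r\}$. Comparing with Section 2.2, forbidding migration does not change the optimal tail.

*Proof. Lower bound.* In the proof of Proposition 1, use $\rho_0$ in place of $\rho$ and count work by class. Thus a window is good if the small jobs of each class $k$ receive at least $(1-4\gamma)r^{(k)}L$ service. The bound (5) holds as before.

In a good window, this service, summed by type, dominates $(1-4\gamma)L\,r(\varphi)$ for some mix $\varphi$. Add $(L'-(1-4\gamma)L)\,r(\varphi^0)$ to this vector. The result is $L'r(\varphi')$ for a mix $\varphi'$, and the calculation in (6) gives $\Phi(x,L'r(\varphi'))\le L'$.

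So a fast job of type $i$ receives at most $\delta_iL'$ service in a good window. Using $\varphi^0$ alone, it receives at most $\delta_is/(1-\rho_0)$ in any interval of length $s$. Since $M\le S/\delta_i$, the rest of the proofs of Proposition 1 and Theorem 1 applies unchanged.

*Upper bound.* Give the points of $\Pi$ independent uniform marks for the dispatching decisions. Let $m$ be the kernel of the default rule, to which Lemma 3 applies. Let $m^i$ be the kernel of the mix $\varphi^i$, so that $\int m^i=r(\varphi^i)$.

Insert a tagged job of size $S$ and fixed type $i$ at $u_0$. Set $f(u):=q(u-u_0)/\delta_i$ during its lifetime and $f:=0$ otherwise. Let $Z:=(\Lambda-f)^+$. Then $\Phi(d,f\,r(\varphi^i))\le f$.

At a virtual time $v$, there are two cases for the arrival intensities.

- If the tagged job is the anchor, steered jobs arrive with intensity at most $\lambda f$, and default jobs with intensity $\lambda Z$.
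- Otherwise $f\le CW$. Steered jobs arrive with intensity at most $CW$, and default jobs with intensity at most $\lambda Z+CW$.

Write $y(u)=\bar y(u)+\eta(u)$, where $\bar y(u)$ is the integral of the background demand against $\overline\Pi$. Lemma 2 still holds, because the norm of the integrand does not depend on the assigned type.

For $u\le u_0+R$, the function $f$ is nondecreasing on $[0,u]$, so $(f*m^i)(u)\le f(u)\,r(\varphi^i)$. Therefore $\bar y$ is at most $Z*m+f\,r(\varphi^i)$ plus a vector of norm at most $C\,W*\mu_1+\zeta$. Here
$$\zeta(u):=\lambda\int_{u_0}^uf(v)\,q(u-v)\,\mathbb P\big[R'\ge u-v,\ S'>q(v-u_0)\big]\,dv$$
accounts for steered jobs that receive their best type. Primes refer to a generic background job, and $\zeta=0$ before $u_0$.

We have $\zeta\le Cw(S)$. Since $\mathbb E[S'\mathbf 1\{S'>x\}]\le Cx^{-\beta}$ for $x\ge1$,
$$\int_{u_0}^{u_0+R}\zeta\le C\int_0^Rq(s)^{1-\beta}ds\le CS\,w(S)^{-\beta}.$$

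Thus (11) holds with $C\,W*\mu_1$ added to $\xi$. This term has $L^b$ norm at most $C\sqrt H$. The proof of Proposition 2 now gives
$$\|(T-S/\delta_i)^+\|_b\le CS\,w(S)^{-\beta}.$$
Without a tagged job, it gives uniformly bounded moments for $\Lambda$ and $W$.

Under the actual policy, a job arriving at $u_0$ receives its best type unless $S\le\max\{B,W(u_0)\}$. In that exceptional case, $S/\delta_i\le C(B+W(u_0))$. Summing over the finitely many possible types,
$$\|(T-M)^+\|_b\le C\big(1+S\,w(S)^{-\beta}\big).$$
Sections 4.5 and 4.6 now apply with $Y:=1+S\,w(S)^{-\beta}$, which again satisfies $\mathbb P[Y>t]=o(\overline F(t))$. ∎

## 6. Related Work

The closest results are those of Li et al. (2026a,b), discussed in Section 1. The ideas of favoring large jobs and of letting the margin vanish are theirs.

**Networks.** Our configurations follow the generalized switch of Stolyar (2004), and the program for $\delta_i$ is a variant of the static planning problem of Harrison (2000). Xie et al. (2026) optimize mean response time in a generalized switch in heavy traffic, with bounded durations and further assumptions.

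With heavy tails, Baccelli and Foss (2004) derive asymptotics for monotone-separable networks under a given discipline. Markakis et al. (2014) study when Max-Weight keeps mean delays finite. Bramson (2010) proves stability of max-min fair bandwidth sharing for general size distributions under a moment condition. These papers do not optimize the response time tail constant.

**Methods.** The time change from Processor Sharing to a branching process is classical (Yashkov 1983, Grishechkin 1992). In a network, it produces a nonlinear self-exciting process related to those of Brémaud and Massoulié (1996). Lemma 3 takes the place of their Lipschitz stability condition.

Deducing a tail equivalence from conditional moments follows Núñez-Queija (2002). Sharing with weights that grow with a job's age appears in worst-case scheduling (Edmonds et al. 2011). Advancing parallel tasks in proportion to their sizes appears in coflow scheduling (Chowdhury et al. 2014).

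## 7. Conclusion

Under (A1) and (A2), tail-optimal scheduling of a preemptive processing network reduces to a deterministic problem about one job: finish it as quickly as possible on the spare capacity. LogShare turns a solution of that problem into an optimal policy. For chains of tasks, it does so without knowing sizes or loads.

The optimality statements are asymptotic. Our relative error bound decays only logarithmically, and we make no claim about a fixed percentile or about computing optimal plans efficiently. The optimal tail when (A2) fails remains open.

## Appendix A. Competitors with an Infinite Tail Constant

We show that, when policies may see the future, no M/G/1 policy satisfies the ratio condition of Section 2.1 against all competitors.

Let $\delta=1-\rho$, so that $\overline F(t)=\mathbb P[S>\delta t]$, and fix $\delta<a<a'<1$. Choose $t_k\to\infty$ so quickly that the intervals $(at_k,a't_k]$ are disjoint and $\sum_{j>k}t_j\overline F(t_j)=o(\overline F(t_k))$.

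Say that a busy period has *level* $k$ if its first job has size in $(at_k,a't_k]$ and its workload never exceeds $t_k$. Given the first condition, the second has probability tending to one, because the workload has negative drift. Let $\pi'$ use FCFS in busy periods that have a level, and LogShare in all others.

Under $\pi'$, levels $j\le k$ contain no job with $T>t_k$. Levels $j>k$ contain a fraction $o(\overline F(t_k))$ of all jobs. The first jobs of level-$k$ busy periods make up a fraction
$$\big(\delta^{1+\alpha}(a^{-\alpha}-a'^{-\alpha})+o(1)\big)\,\overline F(t_k)$$
of all jobs. By (7), all but a vanishing share of them have $T>t_k$ under LogShare. Hence
$$\limsup_{k\to\infty}\frac{\mathbb P[T^{\pi'}>t_k]}{\overline F(t_k)}\le1-\delta^{1+\alpha}(a^{-\alpha}-a'^{-\alpha})<1.$$
A policy that satisfies the ratio condition against LogShare has a finite tail constant. By Theorem 1, it then fails the condition against $\pi'$.

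## Appendix B. Parallel Tasks Can Require Size Information

Take three unit-speed servers and $r=1$, so that $\psi(x)=\max\{\max_jx_j,\ |x|/2\}$. Each job has three parallel tasks of sizes $X,X,2X$ in uniformly random order, where $X$ is regularly varying with index $\alpha>1$. Then $M=2X$.

Consider a blind policy with a finite tail constant. Let $x$ be a job's vector of attained service at the first moment one of its tasks has received $X$. Let $x'$ be its remaining work, and put $M':=\psi(x)+\psi(x')\ge M$.

The proof of Proposition 1 applies to $M'$ if the sojourn is also cut at this moment and $N$ is taken to be $2$. So (7) holds with $M'$ in place of $M$.

Until this moment the policy cannot tell which task is long. With conditional probability $1/3$, the long task is the least-served one, with ties broken by index. It has then received at most $|x|/3\le2\psi(x)/3$. Since $\psi(x)\ge X$,
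$$M'\ge\psi(x)+2X-\tfrac23\psi(x)\ge\tfrac73X=\tfrac76M.$$
Every blind policy therefore has $\Theta_\pi\ge\frac23+\frac13(7/6)^\alpha>1$.
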